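# Minimax Off-Dynamics Reinforcement Learning via Resets and Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-dynamics reinforcement learning, rewards are observed in a source domain, while the policy is judged under different target dynamics. Guo et al. bound the error of their algorithm DARAIL by two bias terms and an estimation term linear in a uniform bound $W$ on the importance weights. We give bounds that have neither bias term and require no bound on the weights. The error depends only on the weights along the comparator's trajectory, and the type of access determines how these weights combine. With source episodes they enter through their **product**. With source resets they enter through a **sum**. With resets and a few reward-free target episodes, only their **maximum** matters. For every one-step weight distribution we prove matching lower bounds, up to constants in the first two cases and logarithms in the third. Under the uniform bound $W$, with horizon $H$ and a budget of $m$ rollouts per policy, the optimal error scales as $\sqrt{W/m}$ with resets and as $\sqrt{W^H/m}$ without them.

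## 1 Introduction

Reinforcement learning (RL) improves a policy by trial and error, which is often affordable only in a simulator. When the simulator and the deployment environment differ only in their transitions, the problem is called *off-dynamics RL* [2]. We study the version in which target interaction is scarce and reveals no rewards.

DARC [2] adds the logarithm of the importance weight $\rho=p_{\rm trg}/p_{\rm src}$ to the source reward. Its guarantee requires the optimal policy to behave similarly in both domains. DARAIL [1] adds an imitation step, and its main theorem aims to replace this requirement by $\rho\le W$. That theorem retains a DARC error and an approximation error, which need not vanish with more data. Its assumption also excludes simple shifts, such as a change in the mean of Gaussian noise.

In this paper, we determine the error that can be achieved in this problem, using an algorithm we call Domain Adaptation with Resets and Pessimism (DARP).

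**Our contributions** are the following.

- We prove error bounds for arbitrary pairs of dynamics. They involve only the comparator's weights, and the algorithm needs no information about the size of those weights.
- We show that resets replace the product of the weights by a sum. For accuracy $\varepsilon$, about $1/\varepsilon$ reward-free target episodes per policy then replace the sum by the maximum.
- We prove matching lower bounds for every one-step weight distribution, including the trade-off between source and target data.
- We show that no learner without resets has a vanishing error bound polynomial in $W$ and $H$. We also show that the inequality of [1] can fail for an exact solution of its imitation problem.

## 2 Backgrounds

**Off-dynamics reinforcement learning.** Two MDPs share standard Borel state and action spaces, an initial distribution and a horizon $H$. The time step is part of the state. Their transition kernels $p_{\rm src}$ and $p_{\rm trg}$ are unknown. A reward $r_t\ge0$ is drawn with each transition, and its law given $(s_t,a_t,s_{t+1})$ is the same in both domains. We normalize the return so that $R=\sum_{t=1}^H r_t\le1$, and write $J(\pi)=\mathbb E^\pi_{\rm trg}R$.

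As in the analysis of [1], the learner can evaluate
$$\rho(s,a,s')=p_{\rm trg}(s'|s,a)/p_{\rm src}(s'|s,a).$$
We allow $\rho=\infty$ and write $\rho_t$ for the weight at step $t$. For every $f\ge0$,
$$\mathbb E_{\rm src}[\rho f\mid s,a]=\mathbb E_{\rm trg}[f\,\mathbf 1\{\rho<\infty\}\mid s,a].\tag{1}$$

Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}\le\chi^2$. The squared distance between the two kernels at $(s_t,a_t)$ is
$$\mathsf h_t^2=2-2\,\mathbb E_{\rm src}[\sqrt\rho\mid s_t,a_t].$$

**Policy class.** Let $\Pi$ be a finite class of deterministic policies. Randomized policies are covered by appending a fresh random seed to each state. For $\Gamma\subseteq\Pi$, let $\Gamma_{s,a}=\{\pi\in\Gamma:\pi(s)=a\}$, and define
$$C_{H+1}(\Gamma)=\mathbf 1\{\Gamma\ne\emptyset\},\qquad C_t(\Gamma)=\max_{s\text{ at step }t}\ \sum_a C_{t+1}(\Gamma_{s,a}).$$
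The *width* $C=C_1(\Pi)\le\min\{|\Pi|,|\mathcal A|^H\}$ bounds the number of branches of a trajectory tree [8] that serves all policies.

**Access and budget.** A learner with budget $(m,n)$ may run $nC$ reward-free target episodes. It has one of two kinds of source access.

- With *episodic access*, it may start $2mC$ source episodes.
- With *reset access*, it may query any previously visited source state, using at most $2mCH$ transitions in expectation.

Since $C\le|\Pi|$, both source budgets are at most the cost of $2m$ rollouts per policy.

**The DARAIL bound.** Theorem 4.1 of [1] assumes that $\rho\le W$ and that the reward lies in the span of a $\Delta$-bounded discriminator class $\mathcal D$. It bounds $J(\pi^*)-J(\hat\zeta)$ by
$$\text{DARC error}+\|r\|_{\mathcal D}\Big[\hat\epsilon+\text{approximation error}+2\hat{\mathcal R}^{(m)}_{\rm DARC}+2W\hat{\mathcal R}^{(m)}_{\hat\zeta}+(6W+1)\Delta\sqrt{\tfrac{\log(4/\delta)}{2m}}\Big].\tag{2}$$
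Here $\hat\epsilon$ is the optimization error and the $\hat{\mathcal R}^{(m)}$ are empirical Rademacher complexities.

## 3 Off-dynamics RL via Resets and Pessimism

DARP computes a lower confidence bound $\hat J(\pi)$ for each policy and maximizes it. We give one construction for each type of access. Put
$$L=\log(4|\Pi|/\delta),\qquad \ell=\log_2(2m),\qquad L'=L+\log\ell.$$
The *low quantile* of $k$ numbers is the $\lceil k/20\rceil$-th smallest of them.

### 3.1 Episodic Sampling and the Product of Weights

The *exploration rule* tracks the set $\Gamma$ of policies consistent with the current episode. In state $s$ at step $t$, it plays $a$ with probability $C_{t+1}(\Gamma_{s,a})/C_t(\Gamma)$. With the remaining probability it abandons the episode.

An episode *follows* $\pi$ if it is completed and consistent with $\pi$. The action probabilities telescope, so in either domain
$$\mathbb P(\text{the episode follows }\pi\text{ and lies in }E)=\mathbb P^\pi(E)/C.\tag{3}$$
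One *episodic sample* consists of $C$ source episodes. Its value $Y^\pi$ is the sum of $R\prod_t\rho_t$ over those that follow $\pi$.

### 3.2 Branching and the Sum of Weights

A *particle* is a history together with a weight $w\in[1/2,2]$. One *branching sample* starts from a single particle of weight 1.

At each step, every particle queries the source once for each action chosen by some policy consistent with its history. The extended history receives weight $u=w\rho$. If $u\in[1/2,2]$, it is kept. Otherwise it is *rounded*, meaning that it is replaced by $\lfloor u\rfloor+\mathrm{Bernoulli}(u-\lfloor u\rfloor)$ copies of weight 1. The value $Y^\pi$ is the sum of $wR$ over the final particles consistent with $\pi$.

### 3.3 Multilevel Rejection and the Maximum of Weights

A *level-$M$ rollout* of $\pi$ queries the source at its current state and action, at the arrival times of a rate-$M$ Poisson clock. Each outcome receives an independent uniform label $U\in[0,M]$. The rollout moves to the first outcome with $U\le\rho$. Its output is
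$$X_M=\frac Rp\,\mathbf 1\{\text{all $H$ steps finish by clock time }2H\},\qquad p=\mathbb P(\mathrm{Gamma}(H,1)\le2H)\ge\tfrac12 .$$
The rollout stops at clock time $2H$. Different policies share a rollout until their actions differ.

Keeping only the outcomes with $U\le M/2$ gives a level-$M/2$ rollout. We couple the two levels in this way until their acceptance decisions differ, and use fresh queries afterwards. Set $D_1=X_1$ and $D_M=X_M-X_{M/2}$ for $M=2,4,8,\dots$

**Algorithm 1: DARP**

*Episodic or branching version.*

1. Set $k=\lceil700L\rceil$ and $b=\lfloor m/k\rfloor$. Draw $k$ blocks of $b$ independent samples.
2. Let $\hat J(\pi)$ be the low quantile of the block statistics $\frac1{b+1}\sum_{i=1}^bY_i^\pi$.

*Multilevel version.*

1. Set $k=\lceil700L'\rceil$, and let $b$ be the largest power of two not exceeding $m/(2k\ell)$. Below, $M$ and $B$ range over $\{1,2,4,\dots,b\}$.
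2. In each of $k$ blocks, draw $b/M$ independent copies of $D_M$ for each $M$, and let $\bar D_M$ be their average. Let $Q_B(\pi)$ be the low quantile over blocks of $\sum_{M\le B}\bar D_M$.
3. Run the exploration rule for $nC$ target episodes. Let $n\hat\phi_B(\pi)$ be the sum of $\min\{1,\max_t\rho_t/B\}$ over those that follow $\pi$.
4. Set $\hat J(\pi)=\max_B\{Q_B(\pi)-40\hat\phi_B(\pi)-40L'/n-20B/b\}$.

*Output* any $\hat\zeta\in\Pi$ with $\hat J(\hat\zeta)\ge\max_\pi\hat J(\pi)-\hat\epsilon$. If the budget does not allow $b\ge1$, all scores are set to zero.

## 4 Theoretical Analysis of DARP

Define three effective weights of a trajectory:
$$\Omega_\times=\prod_t\rho_t,\qquad \Omega_+=1+\sum_t\big[\mathsf h_t^2+(\rho_t-2)_+\big],\qquad \Omega_{\max}=\max_t\rho_t.$$
For $\bullet\in\{\times,+,\max\}$, let
$$\phi^\pi_\bullet(\lambda)=\mathbb E^\pi_{\rm trg}\min\{1,\lambda\Omega_\bullet\},\qquad \mathcal E^\pi_\bullet(x)=\inf_{\lambda>0}\Big\{\phi^\pi_\bullet(\lambda)+\frac x\lambda\Big\}.$$
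Throughout, $c$ denotes a positive absolute constant that may change between statements. The proofs are in Appendices B and C.

**Theorem 4.1 (Error bound).** *For any two dynamics, each version of DARP respects its budget. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,*
$$J(\pi)-J(\hat\zeta)\le\hat\epsilon+c\cdot\begin{cases}\mathcal E^\pi_\times(L/m)&\text{(i) episodic version, } n=0,\\[3pt] \mathcal E^\pi_+(L/m)&\text{(ii) branching version, } n=0,\\[3pt] \underbrace{\mathcal E^\pi_{\max}(\ell L'/m)}_{\text{source error}}+\underbrace{L'/n}_{\text{target error}}&\text{(iii) multilevel version, } n\ge1.\end{cases}$$

**Remark 4.2.** We always have $\mathcal E^\pi_\bullet(x)\le2\sqrt{x\,\mathbb E^\pi_{\rm trg}\Omega_\bullet}$. Even without finite moments, $\mathcal E^\pi_\bullet(x)\to0$ as $x\to0$ whenever the comparator's weights are almost surely finite.

Let $\chi_t^2=\chi^2(p_{\rm trg}\|p_{\rm src})$ at $(s_t,a_t)$. Since $\rho(\rho-2)_+\le(\rho-1)^2$, part (ii) gives a statistical error of order
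$$\sqrt{\Big(1+\mathbb E^\pi_{\rm trg}\sum_t\chi_t^2\Big)L/m}.$$
In part (iii), target data only have to certify that large weights are rare. This is why they contribute $1/n$ instead of $1/\sqrt n$.

Under the uniform assumption of [1], ordinary rejection sampling suffices, and the weights can also be learned.

**Proposition 4.3 (Uniformly bounded weights).** *Suppose that $\rho$ is unknown but lies in a known finite class $\mathcal F$, whose members satisfy $0\le f\le W$ and $\mathbb E_{\rm src}[f\mid s,a]=1$. A learner with reset access and budget $(m,n)$ achieves, with probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}J(\pi)-J(\hat\zeta)\le\hat\epsilon+2\sqrt{WL/m}+3\sqrt{\log(2|\mathcal F|/\delta)/n}.$$
*If $\rho\le W$ is known, the last term is absent and no target episode is needed.*

For the lower bound, let $\nu$ be any distribution on $[0,\infty)$ with mean 1. A policy has *weight law* $\nu$ if, at every state it visits, the next weight has source distribution $\nu$. Under the target, its weights are then i.i.d. with law $u\,\nu(du)$. We write $\phi^\nu_\bullet$ and $\mathcal E^\nu_\bullet$ for the resulting quantities.

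**Theorem 4.4 (Lower bound).** *Fix $\nu$ and integers $H,d,m\ge1$, $A\ge2$ and $n\ge0$. There is a class $\Pi$ with $|\Pi|=A^d$ and width $A$ that has the following property. For every learner with budget $(m,n)$, there is an instance whose optimal policy $\pi^*$ lies in $\Pi$ and has weight law $\nu$, and on which, with probability greater than $1/8$,*
$$J(\pi^*)-J(\hat\zeta)\ge c\cdot\begin{cases}\mathcal E^\nu_\times(d/m)&\text{with episodic access},\\[3pt] \mathcal E^\nu_{\max}(d/m)+\min\{\mathcal E^\nu_+(d/m),\,d/n\}&\text{with reset access}.\end{cases}$$
*Here $d/0=\infty$. The lower bounds $c\,\mathcal E^\nu_\times(d/m)$ and $c\,\mathcal E^\nu_{\max}(d/m)$ hold even when all policies have weight law $\nu$ and both dynamics are known.*

For $A=2$ and $\delta=1/8$ we have $L\asymp d$. Part (i) is therefore optimal up to constants for every $n$, and part (ii) is optimal up to constants for $n=0$. For general $n$, split the source budget between the two reset versions and use the larger score. This matches the lower bound up to logarithms. For general $A$, the additional gap is a factor $O(\log A)$, so the budget must scale with the width in the worst case.

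### 4.1 Comparison with the Analyses of DARAIL and DARC

Suppose that $\rho\le W$ along $\pi^*$. The law $\nu=(1-1/W)\delta_0+(1/W)\delta_W$ gives $\Omega_\times=W^H$, $\Omega_+\asymp1+H(W-1)$ and $\Omega_{\max}=W$. The results above therefore yield the following minimax errors at constant confidence, each capped at 1.

| Access | Minimax error |
|---|---|
| Episodic, any $n$, even if $\rho\le W$ everywhere | $\sqrt{W^HL/m}$ |
| Resets, $n=0$ | $\sqrt{(1+H(W-1))L/m}$ |
| Resets, general $n$ (up to logarithms) | $\sqrt{WL/m}+\min\{\sqrt{H(W-1)L/m},\,L/n\}$ |
| Resets, $\rho\le W$ known to hold everywhere | $\sqrt{WL/m}$ |

Compared with (2), the DARC error, the approximation error and the span assumption have all disappeared. With resets, the dependence on $W$ falls from linear to square root. The first row shows that in the access model of [1], a vanishing bound must be exponential in $H$. Appendix A explains why (2) appears to avoid this.

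Theorem 4.1 also covers $W=\infty$. Suppose that the transitions are Gaussian with identity covariance and their means differ by a vector of length $\sigma>0$. Under the target,
$$\mathbb E\Omega_\times=e^{H\sigma^2},\qquad \mathbb E\Omega_+\le1+2H(e^{\sigma^2}-1),\qquad \mathbb E\Omega_{\max}\le e^{\sigma^2+\sigma\sqrt{2\log H}}.$$
The last bound follows from $\mathbb E\Omega_{\max}\le(H\,\mathbb E\rho^q)^{1/q}$ with $q=1+\sqrt{2\log H}/\sigma$.

Finally, DARC guarantees error $O(\sqrt\epsilon)$ in entropy-regularized return when the two trajectory laws of $\pi^*$ are within KL divergence $\epsilon$. Under that condition,
$$\mathbb P_{\rm trg}(\Omega_\times>4)\le4\,\mathbb E_{\rm trg}(1-\Omega_\times^{-1/2})^2\le4\,\mathsf h^2(\mathbb P^{\pi^*}_{\rm src},\mathbb P^{\pi^*}_{\rm trg})\le4\epsilon.$$
For $\pi^*\in\Pi$, part (i) thus gives error $\hat\epsilon+O(\epsilon+\sqrt{L/m})$ in unregularized return.

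## 5 Related Work

**Off-dynamics RL.** The closest works are DARAIL [1] and DARC [2]. Xia et al. [18] give a DARC-type bound for filtered offline data. Qu et al. [16] and Wu et al. [17] prove upper and lower bounds for tabular transfer with observed target rewards. Liu et al. [19] study a distributionally robust objective. Our setting has general state spaces and no target rewards, and the objective is the target return itself.

**Importance weighting and pessimism.** For contextual bandits, Sakhi et al. [3] and Ryu et al. [4] prove comparator-dependent bounds of the form $\mathcal E$. Block and Shetty [5] characterize partition function estimation by the integrated coverage, which is $\phi(\lambda)/\lambda$ in our notation. Theorem 4.1(i) is essentially this one-step theory applied to whole trajectories. Proposition 4.3 combines standard likelihood arguments with stepwise rejection sampling, used in RL by Mandel et al. [12]. The new results are Theorem 4.1(ii), Theorem 4.1(iii) and Theorem 4.4. The quantile-of-means rule is due to Cassel and Rosenberg [6]. Trajectory trees come from [8], and [20] studies a finer relative of the width.

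**Sequential Monte Carlo.** Splitting and pruning at weight thresholds is classical [9]. It is also known that resampling can make the variance linear in the horizon under uniform regularity conditions [13]. Golowich et al. [14] bound the sampling error of particle filters and of a rejection variant under coverage conditions. Our bounds concern policy selection, use the pathwise distribution of the weights, and are matched for every weight law. Section 3.3 builds on multilevel Monte Carlo [10] and on the Poisson view of rejection sampling [11]. A different multilevel rejection scheme appears in [15].

## 6 Conclusion

We characterized the minimax error of off-dynamics RL with known importance weights. Source episodes pay for the product of the weights, resets reduce this to a sum, and a small amount of reward-free target data reduces it to the maximum. It remains open whether the logarithms in the last case can be removed.

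## A Analysis of DARAIL

Two steps in the proof of (2) do not hold in general. First, the proof multiplies a source transition by $\rho_t$ and treats the result as a target transition. This corrects the law of $s_{t+1}$ given $(s_t,a_t)$, but it does not correct the law of $s_t$. Second, it assumes that the optimal DARC policy reproduces target-optimal trajectories in the source. The second issue already matters for $H=1$.

**Lemma A.1.** *For large $m$, inequality (2) can fail for the exact minimizer of the population imitation distance.*

*Proof.* We use unnormalized rewards, as [1] does. There is one step, ending in a win with reward 8 or a loss with reward 0. Action $a$ wins with probability $1/2$ in both domains. Action $a'$ wins with probability $1/4$ in the source and $3/4$ in the target, so $W=3$. Let $\mathcal D=\{\pm\mathbf 1_{\rm win}\}$, which gives $\|r\|_{\mathcal D}=8$.

The expected modified rewards of the two actions are $4$ and at most $2$. The optimal maximum-entropy DARC policy therefore plays $a'$ with probability $q\le e^{-2}$. Take it as the expert. The DARC error term then equals its entropy, which is at most $\log2$.

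The imitation distance of a policy $\zeta$ is $(q+\zeta(a'))/4$, so the minimizer always plays $a$. Take $\hat\epsilon$ to be its empirical training error. As $m\to\infty$, (2) converges to at most $\log2+2e^{-2}<1$. The true gap is $6-4=2$. ∎

The proof in [1] uses the learned policy only through its imitation error, so it would apply to this policy. The example says nothing about the reward-augmented estimator or the experiments of [1].

## B Theoretical Analysis of DARP

We omit $\pi$ from the notation when it is fixed. Each effective weight satisfies $\mathbb E_{\rm trg}[1/\Omega]\le1$, because $\mathbb E_{\rm trg}[1/\rho\mid s,a]\le1$ and $\Omega_+\ge1$. Jensen's inequality gives $\phi(1)\ge1/\mathbb E_{\rm trg}\max\{1,1/\Omega\}\ge1/2$. By concavity, $\phi(\lambda)\ge\min\{1,\lambda\}/2$. Consequently,
$$\tfrac12\min\{1,\sqrt x\}\le\mathcal E(x)\le1,\qquad \mathcal E(ux)\le u\,\mathcal E(x)\quad\text{for }u\ge1.\tag{4}$$

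**Lemma B.1 (Low quantile).** *Let $Q$ be the low quantile of $k\ge700L$ independent copies of $S$. If $\mathbb P(S\le u)\ge1/13$, then $\mathbb P(Q>u)\le e^{-L}$. If $\mathbb P(S<u)\le1/50$, then $\mathbb P(Q<u)\le e^{-L}$. The same holds with $L'$ in place of $L$.*

*Proof.* Hoeffding's inequality bounds the two probabilities by $\exp(-2k(1/13-1/20)^2)$ and $\exp(-2k(1/20-1/50)^2)$. Both are at most $e^{-k/700}$. ∎

**Lemma B.2 (Pessimism).** *Let $Y\ge0$, $\lambda\in(0,1]$ and $\eta\ge0$ satisfy $\mathbb EY\le J\le1$ and $\log\mathbb Ee^{-\lambda Y}\le-\lambda(J-\eta)$. With probability at least $1-2e^{-L}$, the score of the episodic or branching version satisfies*
$$J-\eta-\frac5{\lambda b}\le\hat J\le J.$$

*Proof.* Feige's inequality [7, Theorem 1] states that independent nonnegative variables $X_i$ with means at most 1 satisfy
$$\mathbb P\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$
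Applying it to $Y_i/J$ shows that a block statistic is at most $J$ with probability at least $1/13$. If $J=0$, this holds trivially.

By Chernoff's bound, $\frac1b\sum_iY_i\ge J-\eta-4/(\lambda b)$ except with probability $e^{-4}<1/50$. Multiplying this lower bound by $b/(b+1)$ reduces it by at most $1/(b+1)\le1/(\lambda b)$. Now apply Lemma B.1. ∎

**Lemma B.3 (Episodic sample).** *For every $\lambda>0$, we have $\mathbb EY\le J$ and $\log\mathbb Ee^{-\lambda Y}\le-\lambda(J-\phi_\times(\lambda))$.*

*Proof.* By (3) and (1), $\mathbb EY=\mathbb E_{\rm src}[R\Omega_\times]\le J$. Let $v=\mathbb E_{\rm src}[1-e^{-\lambda R\Omega_\times}]$. By (3), $\mathbb Ee^{-\lambda Y}=(1-v/C)^C\le e^{-v}$. Since $1-e^{-y}\ge y(1-\min\{1,y\})$ for $y\ge0$, identity (1) gives
$$v\ge\lambda\,\mathbb E_{\rm trg}\big[R(1-\min\{1,\lambda\Omega_\times\})\big]\ge\lambda(J-\phi_\times(\lambda)).\qquad∎$$

**Lemma B.4 (Branching sample).** *A branching sample uses at most $2CH$ transitions in expectation. For $\lambda\in(0,1]$, it satisfies $\mathbb EY\le J$ and $\log\mathbb Ee^{-\lambda Y}\le-\lambda(J-36\phi_+(\lambda))$.*

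*Proof.* **Cost and mean.** Rounding preserves expected weight, and $\mathbb E_{\rm src}\rho\le1$. Write $\Gamma$ for the policies consistent with a particle. The expectation of $\sum wC_t(\Gamma)$ over step-$t$ particles is then nonincreasing in $t$, so it is at most $C$. A particle makes at most $C_t(\Gamma)\le2wC_t(\Gamma)$ queries. This proves the cost bound.

From now on, keep only the particles consistent with $\pi$. By (1) and induction, every nonnegative function $f$ of the history up to $s_t$ satisfies
$$\mathbb E\sum_{\text{step-}t\text{ particles}}wf=\mathbb E_{\rm trg}\big[f\,\mathbf 1\{\rho_1,\dots,\rho_{t-1}<\infty\}\big].\tag{5}$$
In particular, $\mathbb EY\le J$.

**Freezing.** Write $\phi=\phi_+(\lambda)$, and note that $\phi\ge\lambda$. Let
$$\xi_t=\min\{1,\ \lambda\mathsf h_t^2+\lambda(\rho_t-2)_+\}.$$
Call a history *live* at step $t$ if $\sum_{j<t}\xi_j<1$. All importance weights on a live history are finite. For the analysis only, we freeze every particle that is not live: it keeps its weight and makes no more transitions. Define
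$$\Phi=\mathbb E_{\rm trg}\sum_t\mathbf 1\{\text{live at }t\}\,\xi_t,\qquad T=\mathbb E_{\rm trg}\sum_t\mathbf 1\{\text{live at }t\}\,\mathsf h_t^2.$$
The sum inside $\Phi$ is at most $\min\{2,\lambda\Omega_+\}$. Also $\lambda\mathsf h_t^2\le2\xi_t$, because $\lambda\mathsf h_t^2\le2$. Hence
$$\Phi\le2\phi,\qquad \lambda T\le4\phi.\tag{6}$$

**Number of roundings.** Consider the potential $\sum(\sqrt w-1)^2$ over all particles. It starts at zero and stays nonnegative. A transition from weight $w\ge1/2$ changes it, in conditional expectation, by
$$w(\mathbb E_{\rm src}\rho-1)+\sqrt w\,\mathsf h_t^2\le\sqrt2\,w\,\mathsf h_t^2.$$
Each rounding lowers it by at least $(1-2^{-1/2})^2>1/12$. By (5), the expected number of roundings is at most $12\sqrt2\,T\le17T$.

**Total weight.** Let $G(z)=e^{-\lambda z}-1+\lambda z$. On $[0,\infty)$ we have $0\le G'\le\lambda$ and $0\le G''\le\lambda^2$. Thus, for $z\ge0$ and $z+y\ge0$,
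$$G(z+y)\le G(z)+G'(z)y+\min\{\lambda^2y^2/2,\ \lambda|y|\}.\tag{7}$$
Perform the transitions and roundings one at a time, and apply (7) to the total weight, including frozen particles. The expected number of operations is finite. Each increment has bounded conditional absolute mean and nonpositive conditional mean, so the linear terms contribute at most zero.

A rounding has variance at most $1/4$, so its expected remainder is at most $\lambda^2/8$. A transition has $y=w(\rho-1)$ with $w\le2$. Its remainder is at most $\lambda w\psi(\rho)$, where
$$\psi(\rho)=\min\{\lambda(\rho-1)^2,|\rho-1|\}\le6\lambda(\sqrt\rho-1)^2+\rho\min\{1,\lambda(\rho-2)_+\}.$$
For $\rho\le2$, this inequality follows from $(\sqrt\rho+1)^2\le6$. For $\rho>2$, it follows from $(\rho-1)^2=1+\rho(\rho-2)$ and $1\le6(\sqrt\rho-1)^2$.

By (1), conditionally on $(s_t,a_t)$, we get $\mathbb E_{\rm src}\psi\le6\lambda\mathsf h_t^2+\mathbb E_{\rm trg}\xi_t$. Summing with (5) and using (6), the final total weight $Z$ satisfies
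$$\mathbb EG(Z)\le\frac{\lambda^2}2+\lambda(6\lambda T+\Phi)+\frac{17}8\lambda^2T\le35\lambda\phi.$$

**Conclusion.** Let $Y'$ be the sum of $wR$ over the particles that are live at step $H+1$. Then $Y'\le\min\{Y,Z\}$. A trajectory that is not live at step $H+1$ has $\lambda\Omega_+\ge1$, so (5) gives $\mathbb EY'\ge J-\phi$. Since $G$ is increasing,
$$\mathbb Ee^{-\lambda Y}\le\mathbb Ee^{-\lambda Y'}=1-\lambda\mathbb EY'+\mathbb EG(Y')\le1-\lambda(J-36\phi).\qquad∎$$

**Lemma B.5 (Multilevel sample).** *One copy of $D_M$, for all policies together, uses at most $3CHM$ transitions in expectation. For each $B$, with probability at least $49/50$, a block satisfies*
$$\Big|\sum_{M\le B}\bar D_M-J\Big|\le20\big(\phi_{\max}(1/B)+B/b\big).$$

*Proof.* A level-$M$ tree has at most $C$ branches, each running for clock time at most $2H$. Its expected cost is therefore at most $2CHM$. The coupled level adds at most $CHM$.

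Fix $\pi$ and $M$. The outcomes with $U\le\rho$ form a Poisson process with intensity $\min\{\rho,M\}p_{\rm src}$. For the analysis, add an independent process with intensity $p_{\rm trg}-\min\{\rho,M\}p_{\rm src}$. This is a nonnegative measure concentrated on $\{\rho>M\}$. The union of the two processes has rate 1 and independent marks with law $p_{\rm trg}$.

Let an *ideal rollout* always move to the first point of the union. It produces a target trajectory whose waiting times are i.i.d. exponential and independent of that trajectory. Its output $X_\infty$, defined as in Section 3.3, thus has mean $J$.

If the ideal trajectory has $\Omega_{\max}\le M$, it uses no added point, so $X_M=X_\infty$. If it has $\Omega_{\max}\le M/2$, each of its points also has $U\le\rho\le M/2$, so $X_{M/2}=X_M$. All outputs lie in $[0,2]$. Hence
$$|\mathbb EX_M-J|\le2\,\mathbb P_{\rm trg}(\Omega_{\max}>M),$$
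and for $M\ge2$,
$$\mathbb ED_M^2\le4\,\mathbb P_{\rm trg}(\Omega_{\max}>M/2).$$

Write $\phi=\phi_{\max}(1/B)$, so that $B\phi=\mathbb E_{\rm trg}\min\{B,\Omega_{\max}\}\ge1/2$. The block sum has mean $\mathbb EX_B$, which is within $2\phi$ of $J$. Summing over powers of two gives
$$\sum_{2\le M\le B}M\,\mathbf 1\{M<2\Omega_{\max}\}\le4\min\{B,\Omega_{\max}\}.$$
The variance of the block sum is therefore at most $\frac4b(1+4B\phi)\le24B\phi/b$. By Chebyshev's inequality, with probability at least $49/50$, its deviation from the mean is at most $\sqrt{1200B\phi/b}\le18(\phi+B/b)$. ∎

**Proof of Theorem 4.1.** The episodic version uses $kbC\le mC$ episodes. The branching version uses at most $2CHkb\le2mCH$ transitions in expectation. The multilevel version has at most $\ell$ levels, so it uses at most $3CHbk\ell\le2mCH$ transitions in expectation.

If the budget does not allow $b\ge1$, the claim follows from (4), because every gap is at most 1. Otherwise, for each $\pi$, fix a deterministic $\lambda$ that attains the relevant infimum within a factor 2. If $\lambda>1$, then $\phi(\lambda)\ge1/2$, and the claim for this comparator is trivial. We may thus assume $\lambda\le1$. In each part we show that $\hat J\le J$ on all of $\Pi$, which implies
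$$J(\pi)-J(\hat\zeta)\le\hat\epsilon+J(\pi)-\hat J(\pi).\tag{8}$$

*Parts (i) and (ii).* Lemmas B.2–B.4 and a union bound give $\hat J\le J$ on $\Pi$, together with
$$J(\pi)-\hat J(\pi)\le36\phi^\pi(\lambda)+5/(\lambda b).$$
Since $b\ge m/(2k)$, the claims follow from (8).

*Part (iii).* Write $\phi_B=\phi^\pi_{\max}(1/B)$. By (3), $S=n\hat\phi_B$ is a sum of independent $[0,1]$-valued variables with $\mathbb ES=n\phi_B$. Therefore $\mathbb Ee^{-S}\le e^{-n\phi_B/2}$ and $\mathbb Ee^{S}\le e^{2n\phi_B}$. By Markov's inequality, each of
$$\phi_B\le2\hat\phi_B+2L'/n,\qquad \hat\phi_B\le2\phi_B+L'/n$$
fails with probability at most $e^{-L'}$. By Lemmas B.1 and B.5, the inequality $|Q_B-J|\le20(\phi_B+B/b)$ fails with probability at most $2e^{-L'}$.

Take a union bound over the at most $|\Pi|\ell$ pairs $(\pi,B)$. With probability at least $1-\delta$, for all of them,
$$J(\pi)-100\phi_B-40B/b-80L'/n\le\hat J(\pi)\le J(\pi).$$
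Choose the power of two $B\in[1/\lambda,2/\lambda)$. Then $\phi_B\le\phi^\pi_{\max}(\lambda)$ and $B/b\le8k\ell/(\lambda m)$. If $B\le b$, the claim follows from (8). If $B>b$, then $8k\ell/(\lambda m)>1$ and the claim is trivial. ∎

**Proof of Proposition 4.3.** We may assume $m\ge W$, since otherwise the bound exceeds 1.

First let $\rho$ be known. Accepting each source outcome with probability $\rho/W$ gives an exact target transition after $W$ queries on average. Build $\lfloor m/W\rfloor\ge m/(2W)$ trajectory trees in this way, and score each policy by its average return. By Hoeffding's inequality, all scores are within $\sqrt{WL/m}$ of the true values with probability at least $1-\delta/2$.

If $\rho$ is unknown, run the exploration rule for $nC$ target episodes. Let $\hat f\in\mathcal F$ maximize the product of $f$ over the observed transitions. This is the maximum likelihood estimate among the kernels $fp_{\rm src}$. Let $P_f$ denote the corresponding law of an episode.

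Markov's inequality, applied to the square root of the likelihood ratio, shows that $f$ scores at least as high as $\rho$ with probability at most $\exp(-nC\,\mathsf h^2(P_f,P_\rho)/2)$. Hence, with probability at least $1-\delta/2$,
$$\mathsf h^2(P_{\hat f},P_\rho)\le\frac{2\log(2|\mathcal F|/\delta)}{nC}.$$
By (3), the squared Hellinger distance between the two trajectory laws of any $\pi\in\Pi$ is at most $C$ times this. Replacing $\rho$ by $\hat f$ therefore changes every value by at most $\sqrt{2\log(2|\mathcal F|/\delta)/n}$. Apply the known-weight procedure to $\hat f$. ∎

## C Proof of the Lower Bound

All instances have the following form. The initial state is a uniform context $i\in\{1,\dots,d\}$. The first action $a\in\{0,\dots,A-1\}$ selects the *arm* $(i,a)$, and there are no later choices. Each transition draws a mark that contains its importance weight. The state records the arm and all marks so far. Thus the function $\rho$ is the same in all instances. The class $\Pi$ consists of all maps from contexts to actions, and it has width $A$.

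Each construction specifies a bad, a middle and a good version of an arm, with values $J_0$, $J_0+\Delta/2$ and $J_0+\Delta$. For $v\in\{0,\dots,A-1\}^d$, arm $(i,0)$ is the middle version. For $a\ge1$, arm $(i,a)$ is good if $v_i=a$ and bad otherwise. The optimal action in context $i$ is then $v_i$, and every other action loses at least $\Delta/2$. The use of a default arm follows [21].

A *draw* is a source query, a source episode or a target episode. We assign each type of draw a fixed cost that bounds the squared Hellinger distance between its laws in a good and a bad arm. The next lemma is a version of Assouad's argument.

**Lemma C.1.** *If the learner's expected total cost is at most $dA/256$ on every instance, then on some instance its gap is at least $\Delta/16$ with probability at least $1/7$.*

*Proof.* Let $\hat v$ be the output. Fix $i$, an action $a\ge1$, and the other coordinates of $v$. Let $P_0$ and $P_a$ be the laws of the interaction when $v_i=0$ and $v_i=a$. These two instances differ only in arm $(i,a)$. Let $\eta$ be the expected cost spent in that arm under $P_0$.

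Halt the learner just before its cost in this arm would exceed $1/16$. Under $P_0$, halting has probability at most $16\eta$. With remaining allowance $\gamma$, the Hellinger affinity $1-\mathsf h^2/2$ of the two remaining transcripts is at least $1-\gamma/2$. Indeed, a draw of cost $\kappa\le\gamma$ satisfies
$$(1-\kappa/2)\big(1-(\gamma-\kappa)/2\big)\ge1-\gamma/2,$$
so the claim follows by backward induction for any finite number of draws, and then by passing to the limit.

The halted transcripts are therefore within total variation $1/4$. It follows that
$$P_0(\hat v_i\ne0)+P_a(\hat v_i\ne a)\ge3/4-16\eta.$$

Now draw the $v_i$ independently, equal to 0 with probability $1/2$ and uniform on the other actions otherwise. The average of $\eta$ over $i$, $a$ and the other coordinates is at most
$$\frac{2\cdot dA/256}{d(A-1)}\le\frac1{64}.$$
The expected fraction of wrong coordinates is thus at least $\frac12(\frac34-\frac14)=\frac14$. On some instance, this fraction is at least $1/8$ with probability at least $1/7$. ∎

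**Proof of Theorem 4.4.** Put $x=d/(2048m)$ and $x'=d/(2048n)$. By (4), it suffices to prove the bounds with $x$ and $x'$ in place of $d/m$ and $d/n$. In the first two constructions, $\gamma=0,\frac12,1$ indexes the bad, middle and good versions.

**The product.** In every arm, the weights are i.i.d. with source law $\nu$ and target law $u\,\nu(du)$. Only the last step pays a reward. It is Bernoulli with mean $(1+\gamma\theta)/2$, where $\theta=\min\{1,\lambda\Omega_\times\}$. Then $\Delta=\phi/2$, where $\phi=\phi^\nu_\times(\lambda)$.

The dynamics do not depend on $v$, so target episodes cost nothing. A source episode costs at most
$$\mathbb E_{\rm src}\theta^2\le\lambda\,\mathbb E_{\rm src}[\Omega_\times\theta]=\lambda\phi.$$
By continuity, we can choose $\lambda$ with $\lambda\phi=x$. The total cost is then at most $2mAx\le dA/256$. Moreover, $2\phi=\phi+x/\lambda\ge\mathcal E^\nu_\times(x)$. Lemma C.1 gives the episodic bound.

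**The maximum.** Use the same weights, and add a flag $I\in\{0,1\}$ to each mark. Set $I=1$ if $\rho>q$ and $I=0$ if $\rho<q$, and break ties randomly in the same way in both domains. Choose $q$ and the tie probability so that $\mathbb P_{\rm trg}(I=1)=1/H$.

Only the first flagged transition pays a reward. It is Bernoulli with mean $(1+\gamma\theta(\rho))/2$, where $\theta(u)=\min\{1,\lambda u\}$. Let $\beta=H\,\mathbb E_{\rm trg}[\theta(\rho)I]$. Then
$$\Delta=\tfrac12\big(1-(1-1/H)^H\big)\beta\ge\beta/4,$$
and
$$\phi^\nu_{\max}(\lambda)\le\theta(q)+H\,\mathbb E_{\rm trg}(\theta(\rho)-\theta(q))_+=\beta.$$
Target episodes again cost nothing. A source query costs at most $\mathbb E_{\rm src}[\theta(\rho)^2I]\le\lambda\beta/H$. Choose $\lambda$ with $\lambda\beta=x$. The total cost is at most $2mAx$, and $2\beta\ge\mathcal E^\nu_{\max}(x)$. Lemma C.1 gives a gap of at least $c\,\mathcal E^\nu_{\max}(x)$.

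**The sum.** Here a bad arm slowly loses target mass to a state that the source never reaches. Let $\lambda\in(0,1/2]$ and $y=\rho-1$, and define
$$g=\mathbb E_\nu\frac{\lambda y^2}{1+\lambda y},\qquad z=\mathbb E_\nu\frac1{1+\lambda y}=1+\lambda g\in[1,2],\qquad \omega=\frac1{z(1+\lambda y)}.$$
The measure $\nu'=\omega\nu$ is a probability law. Since $\mathbb E_\nu[y/(1+\lambda y)]=-g$, its mean is $1-g/z$.

Good and middle arms have source law $\nu$ and target law $u\,\nu(du)$. A bad arm has source law $\nu'$. Its target kernel is $u\,\nu'(du)$, with the remaining mass $g/z$ sent to an absorbing failure state with no reward. In all instances, we set $\rho=\infty$ on transitions that enter this state.

Good and bad arms pay 1 at the end unless they have failed. The middle arm pays $1-\Delta/2$. The optimal policy has weight law $\nu$. Writing now $\beta=Hg$, we have
$$\Delta=1-(1-g/z)^H\ge1-e^{-\beta/2}\ge\tfrac13\min\{1,\beta\}.$$

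We next bound the costs. Since $1+\lambda y\ge1/2$, a source query costs at most
$$\chi^2(\nu'\|\nu)=z^{-2}\,\mathrm{Var}_\nu\Big(\frac1{1+\lambda y}\Big)\le\mathbb E_\nu\Big(\frac{\lambda y}{1+\lambda y}\Big)^2\le2\lambda g.$$
For the target, note that $\omega-1=-\frac1z\big(\frac{\lambda y}{1+\lambda y}+\lambda g\big)$ and $\lambda\rho\le1+\lambda y$. The squared Hellinger distance of one target transition is therefore
$$\frac gz+\mathbb E_\nu[\rho(\sqrt\omega-1)^2]\le g+\mathbb E_\nu[\rho(\omega-1)^2]\le g+2g+2\lambda^2(g/z)^2\le4g.$$
A target episode costs at most $4\beta$. The total cost is thus at most $4A(m\lambda\beta+n\beta)$.

By dominated convergence, $\beta$ is continuous in $\lambda$ and tends to zero with $\lambda$. Choose the largest $\lambda\le1/2$ for which
$$\lambda(\lambda+\beta)\le x\qquad\text{and}\qquad\beta\le x'.$$
Lemma C.1 then applies and gives a gap of at least $c\min\{1,\beta\}$. Also, $\lambda\le\min\{1,\sqrt x\}\le2\mathcal E^\nu_{\max}(x)$ by (4). The harder of the last two constructions therefore gives a gap of at least
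$$c\big(\mathcal E^\nu_{\max}(x)+\lambda+\min\{1,\beta\}\big).$$

It remains to show that
$$\lambda+\min\{1,\beta\}\ge\tfrac16\min\{\mathcal E^\nu_+(x),x'\}.$$
Since $\mathcal E^\nu_+\le1$, this is immediate if $\lambda=1/2$, $\beta=x'$ or $\beta\ge1$. In the remaining case, $\lambda(\lambda+\beta)=x$ and $\beta<1$.

Because $1+\lambda y\le(1+\sqrt\rho)^2$, we have $\lambda\,\mathbb E_\nu(\sqrt\rho-1)^2\le g$. For $\rho>2$,
$$\rho\min\{1,\lambda(\rho-2)\}\le2y\min\{1,\lambda y\}\le\frac{4\lambda y^2}{1+\lambda y}.$$
Subadditivity of $\min\{1,\cdot\}$ now gives $\phi^\nu_+(\lambda)\le\lambda+5\beta$. Hence
$$\mathcal E^\nu_+(x)\le\lambda+5\beta+x/\lambda\le6(\lambda+\beta).\qquad∎$$

## D Limitations

Like the theorem of [1], Theorem 4.1 uses exact importance weights. We treat learned weights only under the assumptions of Proposition 4.3. The results are statistical: the policy class is finite, its width can be exponential in $H$, and we do not provide an efficient way to maximize the score. The lower bounds are worst-case for each weight law and do not assert optimality on every individual MDP. We have not optimized the constants or run experiments.
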